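# Imputation with an Optimal Remainder Exponent for Nonparametric Regression with Censored Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study random design regression with a censored response. Rubin and van der Laan (2005) bounded the risk of doubly robust imputation by a full data term plus the smaller of two nuisance estimation errors, and later work replaced the minimum by a product. We give a general imputation scheme whose remainder involves only approximation errors, on cells holding about $n^\eta$ observations for arbitrarily small $\eta>0$. Its output is essentially a bounded i.i.d. sample, which can be passed to full data regression procedures. Suppose the full data law and the censoring mechanism have Hölder smoothness $\alpha$ and $\beta$ in $d$ covariates, and the covariate density has no smoothness. For every identifiable finite coarsening structure, and for right censored data, the remainder has exponent $(\alpha+\beta)/d$. Matching lower bounds determine the minimax exponent for regression on a proper subset of the covariates. For current status data the remainder has exponent $(\alpha+\beta)/(d+\alpha)$. In that model, a regression function of all $d$ covariates with smoothness $s\ge\alpha$ can be estimated at the uncensored rate if $s(d-\alpha-2\beta)<d(\alpha+\beta)$, and cannot if the inequality is reversed.

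## 1 Introduction

Imputation reduces regression with a censored response to ordinary regression. Each observation is assigned a substitute response with nearly the right conditional mean, and a full data procedure is applied to the result. Rubin and van der Laan (2005) gave a doubly robust version of this reduction for general coarsening at random data. For five families of procedures, they bounded the risk by a *full data bound* plus an *imputation remainder*. We ask how small this remainder can be made.

The missing response problem shows what is known. Suppose the outcome regression and the probability of observation have Hölder smoothness $\alpha$ and $\beta$ in $d$ covariates, and write the root mean square imputation error as $n^{-\rho}$.

- The bound of Rubin and van der Laan (2005) uses the better of the two nuisance fits. It gives $\rho=\max\{\alpha/(2\alpha+d),\beta/(2\beta+d)\}$.
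- With sample splitting the two errors multiply, giving $\rho=\alpha/(2\alpha+d)+\beta/(2\beta+d)$. See Foster and Syrgkanis (2023), Kennedy (2023) and Yang et al. (2023). Sandqvist (2024) treats right censoring.
- With splines at both stages, the pointwise bounds of Fisher and Fisher (2023) give $\rho=(\alpha+\beta)/(d+\beta+\min(\alpha,\beta))$.

Faster rates are known for particular parameters, using estimators built for those parameters. Higher order influence functions treat the mean of a missing response (Robins et al., 2008), and reach the bias exponent $(\alpha+\beta)/d$ without design smoothness (Liu et al., 2017). Minimax rates for the treatment effect conditional on all covariates appear in Kennedy et al. (2024), Liu and Neykov (2026), and, for rough designs, Hou and Li (2026).

Our methodology has the following properties.

- It is an imputation method and is not tied to a data structure. A mapping built from finitely many *population* local averages and smooth operations can be imputed with additional bias only $O(1/n)$.
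- It attains every exponent below $\min\{(\alpha+\beta)/d,1\}$, for all identifiable finite coarsening structures and for right censoring. When $\alpha=\beta=d/4$, the three exponents above are $1/6$, $1/3$ and $1/3$, while ours is arbitrarily close to $1/2$. For regression on a proper subset of the covariates, no estimator has a better risk exponent.
- For current status data it attains every exponent below $\min\{(\alpha+\beta)/(d+\alpha),1\}$, although the monitoring density may be arbitrarily rough in time. A lower bound shows that this exponent gives the threshold for attaining the uncensored rate.

Two ingredients are borrowed. Bias reduction by Taylor expansion around a pilot, with independent samples for the factors, is studied by Koltchinskii and Li (2023). The lower bounds build on the mixtures of Robins et al. (2009) and Kennedy et al. (2024), and on moment matching, which Aronow and Lopatto (2026) use for rough designs. Park (2026) has a rough design lower bound for the expected conditional covariance. To our knowledge, the general imputation theorem, the minimax regression exponents for general finite structures, and the current status threshold are new.

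Section 2 states the imputation theorems. Section 3 presents the data structures and their mappings, and section 4 gives the algorithm. Section 5 contains the upper and lower risk bounds. Proofs are collected in the appendix.

## 2 Formal Setup, Problem, and Main Results

We observe i.i.d. copies $D_n=\{O_1,\dots,O_n\}$ of $O\sim P\in\mathcal M$, with sample space $\mathcal O$. We may append independent random numbers to each observation. The covariate $W\in[0,1]^d$ is part of $O$, and its density $f$ is only assumed to satisfy $\epsilon\le f\le1/\epsilon$. The response $Y\in[0,1]$ is censored. Let $Z$ consist of the first $p$ coordinates of $W$, where $1\le p\le d$, and put

$$\theta(w)=E[Y\mid W=w],\qquad m(z)=E[Y\mid Z=z].\tag{1}$$

We write $\|\cdot\|$ for the $L^2(P)$ norm. For $\gamma>0$ and a cube $Q$, the Hölder norm $\|h\|_{\gamma,Q}$ is the largest supremum norm of a derivative of order at most $\lceil\gamma\rceil-1$, plus the largest Hölder constant, with exponent $\gamma-\lceil\gamma\rceil+1$, of a derivative of that top order. For $\gamma=0$ it is the supremum norm. Let $\mathcal H^\gamma$ be the ball of radius $L$ on the unit cube.

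Constants, including those implicit in $\lesssim$ and $\asymp$, never depend on $n$ or $P$. All statements are for sufficiently large $n$.

We say that $\mathcal M$ *admits imputation at rate* $r_n$ if the following holds. There are a constant $M\ge2$, a nonrandom $N\asymp n$, and a randomized algorithm mapping $D_n$ to responses $\hat Y_1,\dots,\hat Y_N\in\{-M,M\}$. For each $P\in\mathcal M$, on a possibly enlarged probability space, there are a sigma field $\mathcal G$ and variables $Y_i'\in\{-M,M\}$ such that

i) $\hat Y_i=Y_i'$ for all $i\le N$, except with probability at most $r_n^2$;

ii) given $\mathcal G$, the pairs $(W_i,Y_i')$ are i.i.d. and $W_i$ has density $f$;

iii) $\theta_n(w)\equiv E[Y_1'\mid W_1=w,\mathcal G]$ satisfies $E\|\theta_n-\theta\|^2\le r_n^2$.

We next describe the mappings that our algorithm can imitate. Fix $\eta\in(0,1)$. A known finite partition of $\mathcal O$, which may change with $n$, is *admissible* if every cell $B$ has $P(B)\gtrsim n^{\eta-1}$ for all $P\in\mathcal M$. Let $B(o)$ be the cell containing $o$. A *local mapping* is a function $A(o_1,\dots,o_k)$, depending on $n$ and $P$, that is built by a fixed finite list of steps of the following kinds.

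- **Known functions.** Take a known measurable function, possibly depending on $n$, that is bounded by a constant.
- **Smooth operations.** Take $\Psi(A_1,\dots,A_l)$. Here $\Psi$ is a fixed $C^\infty$ function, and each $A_j$ is an earlier mapping evaluated at some of $o_1,\dots,o_k$.
- **Cell averages.** Take $E_P[A_1(o_1,\dots,o_k,O)\mid O\in B(o_1)]$, for an earlier mapping $A_1$ and an admissible partition. Different steps may use different partitions.

Local mappings are bounded by constants. Using a cutoff, we may therefore assume that $\Psi$ has compact support. For the same reason, $\Psi$ need only be smooth near a fixed compact set containing the values of its inputs. In particular, well conditioned matrices may be inverted.

**Theorem 2.1.** *Suppose a local mapping $A$ of one argument satisfies*

$$\|E[A(O)\mid W=\cdot\,]-\theta\|\le b_n\quad\text{for all }P\in\mathcal M.\tag{2}$$

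*Then $\mathcal M$ admits imputation at rate $O(b_n+n^{-1})$.* □

A nuisance fit based on $n^\eta$ observations is very noisy. The theorem says that this noise costs only a constant factor in the sample size and in the bound on the responses. It thus suffices to evaluate a double robust mapping at population fits, whose errors are pure approximation errors. This leads to our main result.

**Theorem 2.2.** *Define*

$$\rho=\frac{\alpha+\beta}{d}\ \text{ in sections 3.1 and 3.2},\qquad \rho=\frac{\alpha+\beta}{d+\alpha}\ \text{ in section 3.3}.\tag{3}$$

*Each of these models admits imputation at rate $O(n^{-\rho'})$ for every $0<\rho'<\min(\rho,1)$.* □

Corollary 5.4 shows that $\rho$ cannot be increased when $\rho<1/2$, which is the range where it affects regression rates.

## 3 Examples

Unless stated otherwise, $\alpha,\beta>0$. All examples use local polynomial projections. Divide $[0,1]^d$ into cubes of side $\delta$, and let $Q(w)$ be the cube containing $w$. Let $\psi(w)$ list the monomials of degree at most $\lceil\max(\alpha,\beta)\rceil$ in the coordinates of $w$, after $Q(w)$ is rescaled to the unit cube. For a weight $\mu$ bounded above and away from zero, put

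$$\Pi_\mu h(w)=\psi(w)^T\Big(\int_{Q(w)}\psi\psi^T\mu\Big)^{-1}\int_{Q(w)}\psi h\mu .\tag{4}$$

This is a local mapping whenever the two integrals are cell averages of local mappings, up to a common factor of order $\delta^d$. In sections 3.1 and 3.2 we take $\delta\asymp n^{-(1-\eta)/d}$, so the events $\{W\in Q\}$ form an admissible partition.

### 3.1 Missing Responses and General Finite Coarsening

The full data are $(W,X)$, with $X$ in a finite set $\mathcal X$, and $Y=y(X)$. We observe $(W,S)$, where $S$ is a set containing $X$ and belonging to a fixed family $\mathcal S$ of nonempty subsets. For identifiability, the indicators of the members of $\mathcal S$ are assumed to span $\mathbb R^{\mathcal X}$. Under coarsening at random (Gill et al., 1997), the conditional law of $S$ given $W=w$ is $\pi(F_w,G_w)$, where

$$\pi(F,G)(S)=F(S)G(S),\qquad \sum_xF(x)=1,\qquad\sum_{S\ni x}G(S)=1\ \text{ for all }x.\tag{5}$$

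Here $F(S)=\sum_{x\in S}F(x)$. We assume that all $F_w(x)$ and $G_w(S)$ are at least $\epsilon$, and that as functions of $w$ they lie in $\mathcal H^\alpha$ and $\mathcal H^\beta$ respectively. Write $y(u)=\sum_xy(x)u(x)$ for a vector $u$, so that $\theta(w)=y(F_w)$.

This covers nonmonotone missingness of discrete variables and grouped interval censoring. A missing binary response corresponds to $\mathcal S=\{\{0\},\{1\},\{0,1\}\}$. A missing response in $[0,1]$ reduces to that case: replace it by a Bernoulli variable with mean $(1+Y)/3$, and delete it with probability one half. Point treatment studies with finitely many treatments are linear combinations of missing response problems.

Let $\mathcal V$ be the space of pairs $(u,v)$ with $\sum_xu(x)=0$ and $\sum_{S\ni x}v(S)=0$ for all $x$. The derivative of $\pi$ along $\mathcal V$ is $D_{F,G}(u,v)=uG+Fv$. Define the Newton step

$$\mathcal N(S\mid F,G)=(F,G)+D_{F,G}^{-1}\big(e_S-\pi(F,G)\big),\tag{6}$$

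where $e_S$ is a unit vector. Applying $y$ to its first component gives the double robust mapping $A_{\rm DR}(S\mid F,G)$. Our population fits are

$$(F^0,G^0)=\pi^{-1}\big(\Pi_fE[e_S\mid W=\cdot\,]\big),\qquad (F^{k+1},G^{k+1})=\Pi_fE[\mathcal N(S\mid F^k_W,G^k_W)\mid W=\cdot\,].\tag{7}$$

**Lemma 3.1.** *The map $\pi$ is a diffeomorphism from the strictly positive pairs satisfying (5) onto a relatively open set of probability vectors. For a sufficiently large fixed $k$, the mapping $A(O)=A_{\rm DR}(S\mid F_W^k,G_W^k)$ is local and satisfies (2) with $b_n\lesssim\delta^{\alpha+\beta}$.* □

### 3.2 Right Censored Data

A survival time $T$ and a censoring time $C$ are independent given $W$. The response is $Y=\min(T,1)$, and we observe $W$, $U=\min(Y,C)$ and $\Delta=I(Y\le C)$. On $[0,1]$, the two times have conditional hazards $\lambda(t,w)$ and $\gamma(t,w)$, and survival functions $\bar F$ and $\bar G$. We assume $\lambda(t,\cdot)\in\mathcal H^\alpha$ and $\gamma(t,\cdot)\in\mathcal H^\beta$ for each $t$.

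For each $t$, let $\tilde\lambda(t,\cdot)$ and $\tilde\gamma(t,\cdot)$ be the projections (4) of the hazards, with weight $f\bar F(t,\cdot)\bar G(t,\cdot)$. Suppressing $w$, put

$$\tilde F(t)=e^{-\int_0^t\tilde\lambda},\qquad\tilde G(t)=e^{-\int_0^t\tilde\gamma},\qquad\tilde R(t)=\int_t^1\tilde F,\qquad k=\frac{\tilde R}{\tilde F\tilde G}.$$

The double robust mapping at these fits is

$$A(O)=\tilde R(0,W)-\Delta I(U<1)k(U,W)+\int_0^Uk(t,W)\tilde\lambda(t,W)\,dt.\tag{8}$$

**Lemma 3.2.** *The mapping (8) is local and satisfies (2) with $b_n\lesssim\delta^{\alpha+\beta}$.* □

### 3.3 Current Status Data

We observe $W$, $C$ and $\Delta=I(Y\le C)$. Given $W=w$, the monitoring time $C$ is independent of $Y$ and has density $g(\cdot,w)$ on $[0,1]$, with $\epsilon\le g\le1/\epsilon$. Let $\bar F(t,w)=P(Y>t\mid W=w)$. We assume $\bar F(t,\cdot)\in\mathcal H^\alpha$ and $g(t,\cdot)\in\mathcal H^\beta$ for each $t$. Here $\beta=0$ is allowed.

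No smoothness in $t$ is assumed for $g$, so the inverse weight $1/g$ cannot be well approximated on any fixed partition. However, $\bar F$ is monotone in $t$, so its fluctuations on time scale $\tau$ have $L^1$ size at most $\tau$. It is therefore enough to find a weight $\omega$ for which $g\omega$ *averages* to nearly one over time intervals, with more error permitted on shorter intervals. We obtain it by correcting the weight successively, from short intervals to long ones.

Toss a fair coin $H$ for each observation. Set $T=C$ if $H=1$, and let $T$ be an independent uniform variable if $H=0$. Choose integer powers of two satisfying $\delta_0\asymp n^{-(1-\eta)/(d+\alpha)}$, $\tau_0\asymp\delta_0^\alpha$ and $n^\eta\le\Lambda\le2n^\eta$. For $0\le j\le J=\lceil1/\eta\rceil$, let

$$\delta_j=\min(1,\Lambda^j\delta_0),\qquad\tau_j=\tau_0(\delta_0/\delta_j)^d.\tag{9}$$

Then $\delta_J=1$ and $\tau_j\delta_j^d\asymp n^{\eta-1}$. The level $j$ cells are $\{(T,W)\in I\times Q\}$, for dyadic intervals $I$ of length $\tau_j$ and dyadic cubes $Q$ of side $\delta_j$. Each level is an admissible partition.

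Let $K_j$ be the projection in $L^2(fg\,dt\,dw)$ onto functions of the form $c^T\psi(w)$ on each level $j$ cell. Define

$$\omega_{J+1}=0,\qquad\omega_j=\omega_{j+1}+K_j(1/g-\omega_{j+1}),\quad j=J,\dots,0,\tag{10}$$

$$A(O)=2(1-H)K_0\bar F(T,W)+2H\omega_0(T,W)\{1-\Delta-K_0\bar F(T,W)\}.\tag{11}$$

**Lemma 3.3.** *The mapping (11) is local and satisfies (2) with $b_n\lesssim n^{\eta\beta-(1-\eta)\min(\rho,1)}$, where $\rho=(\alpha+\beta)/(d+\alpha)$.* □

## 4 Estimation of a Local Mapping

We now give the algorithm behind Theorem 2.1. Suppose $A$ is built in $q$ steps. Split the data into $2q+1$ folds of size $n_0=\lfloor n/(2q+1)\rfloor$. The first fold holds the *recipients*, whose responses will be imputed. Each averaging step receives its own *pilot fold* and its own *donor fold*. Both are sorted into stacks, one for each cell of that step's partition. Choose an integer $n_1\asymp n^\eta$ with $n_1\le n_0P(B)/2$ for all cells and all $P$, and a fixed integer $R\ge2/\eta$.

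To each step we attach a pilot estimate $\bar A$ and a randomized routine $\hat A$. Below, $o=(o_1,\dots,o_k)$.

- For a known function, $\bar A=\hat A=A$.
- For a cell average of $A_1$, let $\bar A(o)$ be the mean of $\bar A_1(o,O')$ over the first $n_1$ entries $O'$ of the pilot stack of $B(o_1)$. The routine $\hat A(o)$ removes the next entry $O'$ from the donor stack of $B(o_1)$ and returns $\hat A_1(o,O')$.
- For $A=\Psi(\mathbf A)$ with $\mathbf A=(A_1,\dots,A_l)$, let $\bar A=\Psi(\bar{\mathbf A})$. The routine makes separate calls $\hat{\mathbf A}^{(1)},\dots,\hat{\mathbf A}^{(R-1)}$ and returns

$$\hat A=\sum_{j=0}^{R-1}\frac1{j!}\Psi^{(j)}(\bar{\mathbf A})\big[\hat{\mathbf A}^{(1)}-\bar{\mathbf A},\dots,\hat{\mathbf A}^{(j)}-\bar{\mathbf A}\big].\tag{12}$$

Pilots are shared among recipients, but no donor is used twice. One call of the final routine uses at most a constant number $D\ge1$ of donors, and its output is bounded by a constant $M\ge2$.

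Take $N=\lfloor n_0/(4D)\rfloor$. For $i\le N$, call $\hat A(O_i)$ and round the result randomly to $\hat Y_i\in\{-M,M\}$, preserving its mean. If any stack is too short, set all $\hat Y_i=M$.

For the analysis, extend every pilot and donor fold to an infinite i.i.d. sequence, so that no stack runs out. Let $Y_i'$ be the resulting outputs, and let $\mathcal G$ be generated by the pilot sequences.

**Lemma 4.1.** *With the extended folds, let $\check A(o)=E[\hat A(o)\mid\mathcal G]$. For every step and every fixed $r\ge1$,*

$$\sup_o\big(E|\bar A(o)-A(o)|^r\big)^{1/r}\lesssim n^{-\eta/2},\qquad\sup_o\big(E|\check A(o)-A(o)|^r\big)^{1/r}\lesssim n^{-1}.\tag{13}$$

*The pairs $(W_i,Y_i')$ are i.i.d. given $\mathcal G$. For some $c>0$, the probability that an observation outside $D_n$ is used is at most $\exp(-cn^\eta)$.* □

## 5 Upper and Lower Bounds for Regression with an Imputed Response

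### 5.1 Bounds for Full Data Procedures

Consider a procedure $m_N$, truncated to $[-M,M]$, with the following property. Whenever it is given $N$ i.i.d. pairs with covariate distributed as $Z$, response bounded by $M$, and regression function $m'$,

$$E\|m_N-m'\|^2\le\inf_h\{c_0\|h-m'\|^2+T_N(h)\}.\tag{14}$$

Here $T_N(h)\in[0,\infty]$ does not depend on the conditional law of the response. Truncated least squares and complexity regularized least squares estimators satisfy such inequalities (Györfi et al., 2002, Theorems 11.5 and 12.1).

We will use the estimator of Forster and Warmuth (2002) over a linear space of dimension $k$. It satisfies (14) with $c_0=1$, with $T_N=2M^2k/N$ on the space and $T_N=\infty$ elsewhere. See also Theorem 1 of Yang et al. (2023).

**Lemma 5.1.** *Suppose $\mathcal M$ admits imputation at rate $r_n\le1$. A procedure satisfying (14), applied to the pairs $(Z_i,\hat Y_i)$, has*

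$$E\|m_N-m\|^2\le\inf_h\{4c_0\|h-m\|^2+2T_N(h)\}+O(r_n^2).\tag{15}$$

*Moreover, the law of $(W_i,\hat Y_i)_{i\le N}$ is within total variation distance $O(\sqrt n\,r_n)$ of that of an i.i.d. sample with covariate density $f$, responses in $\{-M,M\}$, and regression function exactly $\theta$.* □

When $\rho>1/2$, the second statement needs no condition on the regression procedure. Any black box then behaves asymptotically as it would on uncensored binary data.

### 5.2 Minimax Rates

For $s>0$, define

$$\mathcal R_n=\inf_{\hat m}\ \sup_{P\in\mathcal M:\ m\in\mathcal H^s}E\|\hat m-m\|^2,\tag{16}$$

where the infimum is over all, possibly randomized, estimators based on $D_n$.

**Theorem 5.2.** *In each model of section 3, and for every $\rho'<\rho$, an imputation estimator gives*

$$\mathcal R_n\lesssim n^{-2s/(2s+p)}+n^{-2\rho'}.\tag{17}$$

□

For the lower bounds we take $\epsilon$ sufficiently small and $L$ sufficiently large. In section 3.1 we assume that some pair $(F_0,G_0)$ satisfying (5) has all coordinates greater than $\epsilon$. We also exclude the trivial case where one fixed function of $S$ has mean $y(F)$ under every $(F,G)$. In that case the function can itself be used as the response. A missing binary response is not of this kind.

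**Theorem 5.3.** *Under these conventions the following hold.*

*a) In each model, if $p<d$ or $s\ge\alpha$, then $\mathcal R_n\gtrsim n^{-2s/(2s+p)}$.*

*b) In sections 3.1 and 3.2 with $p<d$, and in section 3.3 with $\beta=0$, we have $\mathcal R_n\gtrsim n^{-2\rho''}$ for every $\rho''>\rho$. This holds even if $m$ is known to be constant.*

*c) In section 3.3, if $s\ge\alpha+\beta$ and $\rho<s/(2s+p)$, then*

$$\mathcal R_n\gtrsim n^{-4/(2+p/s+1/\rho)}.\tag{18}$$

*This is polynomially larger than $n^{-2s/(2s+p)}$, and holds even if $W$ is known to be uniform.* □

**Corollary 5.4.** *a) For finite coarsening and right censoring with $p<d$,*

$$\mathcal R_n=n^{-2\min\{s/(2s+p),\ (\alpha+\beta)/d\}+o(1)}.\tag{19}$$

*If the first entry of the minimum is strictly smaller, then $\mathcal R_n\asymp n^{-2s/(2s+p)}$.*

*b) For current status data with $Z=W$ and $s\ge\alpha$, we have $\mathcal R_n\asymp n^{-2s/(2s+d)}$ if*

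$$s(d-\alpha-2\beta)<d(\alpha+\beta).\tag{20}$$

*If the strict inequality is reversed, $\mathcal R_n$ is polynomially larger. Hence the uncensored rate is attainable for every $s\ge\alpha$ if and only if $\alpha+2\beta\ge d$.*

*c) Suppose $\rho<1/2$, with $d\ge2$ in sections 3.1 and 3.2. Then none of the three models admits imputation at rate $O(n^{-\rho'})$ for any $\rho'>\rho$.* □

## 6 Discussion

The usual product of nuisance estimation errors is not a limit on imputation. With shared pilots and a bounded number of private donors per recipient, only approximation errors remain. In our examples these reach the limits that apply to all estimators. The current status threshold is asymmetric: in the condition $\alpha+2\beta\ge d$, smoothness of the censoring mechanism counts twice as much as smoothness of the survival law.

Several things are not settled here. The rates in (19) are determined only up to $n^{o(1)}$, and we do not decide whether the uncensored rate is attained exactly when equality holds in (20). For current status data with $\beta>0$, the bounds (17) and (18) locate the threshold but do not give the minimax exponent beyond it.

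Unlike the bounds of Rubin and van der Laan (2005), our rates rely on smoothness assumptions and do not accept arbitrary nuisance fits. The algorithm needs an upper bound on $\alpha$ and $\beta$, and in section 3.3 it needs $\alpha$ itself. Its constants grow rapidly as $\eta$ decreases, so a practical version would have to use donors more economically.

## Appendix

**Proof of Lemma 4.1:** Sorting an infinite i.i.d. sequence by cells produces independent stacks, and the stack of $B$ is i.i.d. from $P(\cdot\mid B)$. Each donor is an unread entry. Given $\mathcal G$, the recipients, and all previous draws, it therefore has law $P(\cdot\mid B)$ for the requested cell. Thus separate calls are conditionally independent given their arguments and $\mathcal G$. The recipients are independent of $\mathcal G$, so the pairs $(W_i,Y_i')$ are i.i.d. given $\mathcal G$, and $W_i$ has density $f$.

We prove (13) by induction over the steps. It is trivial for known functions. For a cell average with pilot entries $O_j'$,

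$$\bar A(o)-A(o)=\frac1{n_1}\sum_{j\le n_1}(\bar A_1-A_1)(o,O_j')+\Big\{\frac1{n_1}\sum_{j\le n_1}A_1(o,O_j')-A(o)\Big\}.$$

These entries are independent of $\bar A_1$. Minkowski's inequality and the induction hypothesis bound the first term, and Hoeffding's inequality bounds the second. Also,

$$\check A(o)-A(o)=\int(\check A_1-A_1)(o,o')\,P(do'\mid B(o_1)),$$

and Minkowski's inequality applies again.

For a smooth operation, the first bound holds because $\Psi$ is Lipschitz. By conditional independence and multilinearity, the conditional mean of (12) is the Taylor polynomial of $\Psi$ at $\bar{\mathbf A}$, evaluated at $\check{\mathbf A}$. Hence

$$|\check A-A|\lesssim|\check{\mathbf A}-\bar{\mathbf A}|^R+|\check{\mathbf A}-\mathbf A|.$$

The induction hypothesis, with moments $rR$ and $r$, bounds the $L^r$ norm by $O(n^{-\eta R/2}+n^{-1})=O(n^{-1})$.

It remains to compare the demand for donors with the supply. A recipient has law $P$. If an observation has marginal law $P$, so does a donor drawn from its cell. The pattern of calls is nonrandom, so by induction every argument of every routine call has marginal law $P$.

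Consequently, one recipient makes at most $D$ requests to a given stack with cell $B$, and the expected number is at most $DP(B)$. These numbers are independent across recipients, and their total has mean at most $n_0P(B)/4$. By Chernoff's bounds, the demand is at most $n_0P(B)/2$, and each real stack for $B$ has at least $n_0P(B)/2\ge n_1$ entries, except with probability $O(e^{-c'n^\eta})$. A union bound over the $O(n)$ stacks finishes the proof. □

**Proof of Theorem 2.1:** Lemma 4.1 gives i) and ii). We have $\theta_n(w)=E[\check A(O_1)\mid W_1=w,\mathcal G]$. Jensen's inequality and (13) give $E\|\theta_n-E[A(O)\mid W=\cdot\,]\|^2\lesssim n^{-2}$. With (2), this gives iii). □

We next record three standard properties of (4). On a cube $Q$ of side $\delta$, for $0\le\gamma\le\max(\alpha,\beta)$,

$$\sup_Q|\Pi_\mu h|\lesssim\delta^{-d}\int_Q|h|,\qquad\sup_Q|h-\Pi_\mu h|\lesssim\delta^\gamma\|h\|_{\gamma,Q},\qquad\|\Pi_\mu h\|_{\gamma,Q}\lesssim\|h\|_{\gamma,Q}.\tag{21}$$

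The first holds because $\delta^{-d}\int_Q\psi\psi^T\mu$ has eigenvalues bounded above and away from zero. It implies the others when $\gamma=0$. For $\gamma>0$, let $h_0$ be a Taylor polynomial of $h$ on $Q$ of degree $\lceil\gamma\rceil-1$. Then $\Pi_\mu h-h_0=\Pi_\mu(h-h_0)$ has coefficients $O(\delta^\gamma\|h\|_{\gamma,Q})$ in the basis $\psi$, which gives both bounds.

**Proof of Lemma 3.1:** For $(u,v)\in\mathcal V$,

$$\sum_Su(S)v(S)=\sum_xu(x)\sum_{S\ni x}v(S)=0.\tag{22}$$

Suppose $uG+Fv=0$ with $F,G>0$. Multiplying by $u(S)/F(S)$ and summing gives $\sum_Su(S)^2G(S)/F(S)=0$. The spanning assumption yields $u=0$, and then $v=0$.

The same assumption gives $\dim\mathcal V=(|\mathcal X|-1)+(|\mathcal S|-|\mathcal X|)=|\mathcal S|-1$. Since $\pi(F,G)$ sums to one, $D_{F,G}$ is a bijection onto the vectors with sum zero. Further, $\pi(F',G')-\pi(F,G)$ equals the derivative at the midpoint applied to $(F'-F,G'-G)$. Thus $\pi$ is injective, and the inverse function theorem proves the first claim.

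For $(u,v)=(F'-F,G'-G)$ we have $\pi(F',G')-\pi(F,G)=D_{F,G}(u,v)+uv$. Using (22),

$$E_{F',G'}\mathcal N(S\mid F,G)-(F',G')=D_{F,G}^{-1}(uv)=\sum_S\mathcal N(S\mid F,G)u(S)v(S).\tag{23}$$

Let $e_k$ and $e_k'$ be the supremum norm errors of $F^k$ and $G^k$, and let $\gamma=\min(\alpha,\beta)$. The true pairs lie in a fixed compact set of positive pairs, and $\Pi_f$ preserves affine constraints. By (21), the initial fit is well defined and $e_0+e_0'\lesssim\delta^\gamma$. By (21) and (23),

$$e_{k+1}\lesssim\delta^\alpha+e_ke_k',\qquad e_{k+1}'\lesssim\delta^\beta+e_ke_k'.$$

Induction gives $e_k\lesssim\delta^\alpha+\delta^{(k+1)\gamma}$ and $e_k'\lesssim\delta^\beta+\delta^{(k+1)\gamma}$. In particular, the fits stay in a fixed compact set of positive pairs, so (7) and $A$ are local. Once $(k+1)\gamma\ge\max(\alpha,\beta)$, identity (23) bounds the conditional bias of $A$ by $O(e_ke_k')=O(\delta^{\alpha+\beta})$. □

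**Proof of Lemma 3.2:** We regard a function of $(t,w)$ as a mapping of two observations. The first supplies $w$. The second supplies $t$, through either its variable $U$ or an appended uniform variable. Lebesgue integration of a local mapping over time is then a cell average over that uniform variable.

The matrix $\Gamma(t,w)=E[I(U\ge t)\psi(W)\psi(W)^T\mid W\in Q(w)]$ is local. It is well conditioned because $\bar F\bar G\ge e^{-2L}$. For any local mapping $h$,

$$\int_0^th(u,w)\tilde\lambda(u,w)\,du=E\big[\Delta I(U<1)I(U\le t)\,h(U,w)\,\psi(w)^T\Gamma(U,w)^{-1}\psi(W)\ \big|\ W\in Q(w)\big],$$

so this integral is local. The same formula holds for $\tilde\gamma$, with $1-\Delta$ in place of $\Delta I(U<1)$. It follows in turn that $\tilde F,\tilde G,\tilde R,k$ and $A$ are local.

Fix $w$. Integrating $(\tilde R\bar F/\tilde F)'=-\bar F-k\bar F\tilde G(\lambda-\tilde\lambda)$ over $[0,1]$ gives

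$$\tilde R(0)=\theta+\int_0^1k\bar F\tilde G(\lambda-\tilde\lambda).$$

The last two terms of (8) have conditional mean $-\int_0^1k\bar F\bar G(\lambda-\tilde\lambda)$. The conditional bias is therefore $\int_0^1k\bar F(\tilde G-\bar G)(\lambda-\tilde\lambda)$. By (21), $|\lambda-\tilde\lambda|\lesssim\delta^\alpha$ and $|\tilde G-\bar G|\lesssim\delta^\beta$. □

**Proof of Lemma 3.3:** The pair $(T,W)$ has subdensity $fg/2$ on $\{H=1\}$ and $f/2$ on $\{H=0\}$. On a level $j$ cell $B$, therefore,

$$K_jh=\psi^TE[H\psi\psi^T\mid B]^{-1}E[H\psi h\mid B],$$

and the matrix is well conditioned. For $h=\bar F$ the last factor is $E[H\psi(1-\Delta)\mid B]$. For $h=1/g$ it is $E[(1-H)\psi\mid B]$. Thus (10) and (11) are local.

Let $[h]_j$ denote the Lebesgue average of $h$ in $t$ over each level $j$ interval, with $w$ fixed. The normal equations show that on a level $j$ cell,

$$K_jh=\Pi_\mu\big([gh]_j/[g]_j\big),\qquad\mu=f[g]_j.\tag{24}$$

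*The weights.* Put $e_j=1-g\omega_j$ and $h_j=[e_{j+1}]_j/[g]_j$. By (10) and (24),

$$\omega_j-\omega_{j+1}=\Pi_\mu h_j,\qquad[e_j]_j=[g]_j\,(h_j-\Pi_\mu h_j).\tag{25}$$

We claim that $\|\omega_j(t,\cdot)\|_{\beta,Q}\lesssim1$ for every $t$ and every level $j$ cube $Q$. We argue by downward induction from $\omega_{J+1}=0$. For $j<J$, a level $j$ cube lies inside a level $j+1$ cube, so $\omega_{j+1}(t,\cdot)$ has bounded norm on it. Bounded Hölder norms are preserved by products, by averages over $t$, and by division by $[g]_j\ge\epsilon$. Hence $h_j$ has bounded norm on $Q$, and the third bound in (21) proves the claim. Constants stay bounded because $J$ is fixed.

The second bound in (21) and (25) now give $|[e_j]_j|\lesssim\delta_j^\beta$. For $j<J$, level $j$ intervals are unions of level $j+1$ intervals, so $|h_j|\lesssim\delta_{j+1}^\beta$. By (25), $|\omega_j-\omega_{j+1}|\lesssim\delta_{j+1}^\beta$. Summing gives $|e_0-e_j|\lesssim\delta_j^\beta$. The final weight is thus balanced at all levels simultaneously:

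$$|e_0|\lesssim1,\qquad|[e_0]_j|\lesssim\delta_j^\beta\quad(0\le j\le J).\tag{26}$$

*The survival function.* Let $|\cdot|_1$ be the $L^1(dt)$ norm at fixed $w$. Monotonicity gives $|\bar F-[\bar F]_j|_1\le\tau_j$, and hence $|[\bar F]_{j+1}-[\bar F]_j|_1\le\tau_j$.

By (21) and (24), $|[\bar F]_0-K_0[\bar F]_0|\lesssim\delta_0^\alpha$. Likewise, $|K_0(\bar F-[\bar F]_0)|$ is at most a constant times the Lebesgue average of $|\bar F-[\bar F]_0|$ over the cell. Integrating that average over $t$ gives at most $\tau_0$. Therefore $|[\bar F]_0-K_0\bar F|_1\lesssim\delta_0^\alpha+\tau_0\lesssim\tau_0$.

*The bias.* From (11),

$$E[A(O)\mid W=w]-\theta(w)=-\int_0^1e_0\,(\bar F-K_0\bar F)\,dt.$$

Decompose

$$\bar F-K_0\bar F=([\bar F]_0-K_0\bar F)+\sum_{j<J}([\bar F]_{j+1}-[\bar F]_j)+(\bar F-[\bar F]_J).$$

Against a function constant on level $j$ intervals, $e_0$ may be replaced by $[e_0]_j$. By (26), the absolute bias is at most a constant times

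$$\tau_0\delta_0^\beta+\sum_{j<J}\tau_j\delta_{j+1}^\beta+\tau_J\ \lesssim\ n^{\eta\beta}\max_j\tau_j\delta_j^\beta.$$

Since $\tau_j\delta_j^\beta$ is proportional to $\delta_j^{\beta-d}$, the maximum occurs at $j=0$ or $j=J$. These two values have orders $n^{-(1-\eta)\rho}$ and $n^{-(1-\eta)}$. □

**Proof of Theorem 2.2:** Combine Theorem 2.1 with Lemmas 3.1 to 3.3, taking $\eta$ small enough. □

**Proof of Lemma 5.1:** By i), replacing $\hat Y_i$ with $Y_i'$ changes the risk and the total variation distance by $O(r_n^2)$. Given $\mathcal G$, the regression function $m'$ of $Y_i'$ on $Z_i$ satisfies $\|m'-m\|\le\|\theta_n-\theta\|$. Applying (14) conditionally gives, for every $h$,

$$E[\|m_N-m\|^2\mid\mathcal G]\le4c_0\|h-m\|^2+2T_N(h)+(4c_0+2)\|\theta_n-\theta\|^2.$$

Taking expectations proves (15).

For the second claim, the law on $\{-M,M\}$ with mean $\theta(w)$ gives each point probability at least $1/4$. Given $\mathcal G$, the Kullback–Leibler divergence between the two samples is therefore $O(N\|\theta_n-\theta\|^2)$. Apply Pinsker's inequality and average over $\mathcal G$. □

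**Proof of Theorem 5.2:** Use the Forster–Warmuth estimator over piecewise polynomials of degree $\lceil s\rceil$, on cubes of side of order $n^{-1/(2s+p)}$. The infimum in (15) is then $O(n^{-2s/(2s+p)})$, and Theorem 2.2 bounds the remainder. Its restriction to $\rho'<1$ is harmless because $s/(2s+p)<1/2$. □

We now prepare three devices for the lower bounds. Below, $c$ is a sufficiently small positive constant. We use repeatedly that a smooth function whose derivatives of each order $i\le\lceil\gamma\rceil$ are $O(c\delta^{\gamma-i})$ has Hölder norm of order $\gamma$ equal to $O(c)$.

*Bumps.* Dilate a fixed smooth nonzero bump by a small factor $h$. Choose translates $\phi_l$ of it, of number $\asymp h^{-p}$, whose supports lie in $[0,1]^p$ at supremum distance at least $h$ from each other. For signs $\sigma_l$, let $\sigma(z)=\sum_l\sigma_l\phi_l(z)$.

Suppose each sign vector is assigned a mixture of sample laws from the model, under all of which $Z$ is uniform and $m=\theta_0+r\sigma$. Suppose also that changing one sign gives bounded Kullback–Leibler divergence. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) says that any estimator then misses a constant fraction of the signs in expectation, for some sign vector. Hence $\mathcal R_n\gtrsim r^2$.

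*Tiles.* Take smooth 1-periodic functions $\zeta_0,\zeta_1,\chi$ as follows. We require $\zeta_0^2+\zeta_1^2=1$, with $\zeta_0$ vanishing near the integers and $\zeta_1$ near the half integers. The function $\chi$ is nonzero, has mean zero, and vanishes near the integers.

For a dimension $q\ge1$, divide $[0,1/2]$ into $2^q$ equal strips indexed by $e\in\{0,1\}^q$. Let $1/\delta$ be an integer, and let $\tau$ divide the strip length. For $x\in[0,1]^q$ and $t$ in strip $e$, put

$$\varphi(x,t)=\chi(t/\tau)\prod_{i\le q}\zeta_{e_i}(x_i/\delta),\tag{27}$$

and put $\varphi=0$ for $t>1/2$. Cut strip $e$ into *tiles* at $t\in\tau\mathbb Z$ and $x_i\in\delta(\mathbb Z+e_i/2)$. Then $\varphi$ vanishes near all cuts and integrates to zero in $t$ over each tile. Because $\zeta_0^2+\zeta_1^2=1$,

$$\int_0^1\varphi(x,t)^2\,dt=\nu\equiv2^{-q-1}\int_0^1\chi^2\quad\text{for every }x.\tag{28}$$

*Matched moments.* Fix $\eta>0$ and an integer $k>1+1/\eta$. Take a monic polynomial of degree $k$ with distinct roots in $(1/2,3/2)$ averaging to one. Add and subtract a small constant, and call the new roots $\lambda_1^\pm,\dots,\lambda_k^\pm$. They still lie in $(1/2,3/2)$. The two lists share their elementary symmetric functions of degree below $k$, but have different products. Hence both average to one, and

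$$\sum_j1/\lambda_j^+\ne\sum_j1/\lambda_j^-.\tag{29}$$

Let $k\tau$ divide the strip length, and group the tiles into *blocks* of $k$ tiles consecutive in $t$. Under hypothesis $\pm$, assign the list $\lambda^\pm$ to the tiles of each block by independent uniform permutations. Suppose the density of $O$ is bounded, is a fixed affine function of the assigned number at each point of a tile, and is fixed off the tiles.

Consider a sample with fewer than $k$ observations in every block. Averaging its likelihood over the permutations gives, for each block, a symmetric polynomial in the list of degree below $k$. The two mixture densities therefore agree at this sample. If $\delta^q\tau\asymp n^{-1-\eta}$, the remaining samples have probability $O(n^{1+\eta}n^{-\eta k})\to0$. Thus the total variation distance between the mixtures tends to zero. If $m$ equals a constant $m_\pm$ under hypothesis $\pm$, the two point testing bound gives

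$$\mathcal R_n\gtrsim(m_+-m_-)^2.\tag{30}$$

**Proof of Theorem 5.3:** We first reduce right censoring to a missing binary response $X$. Let $T=2$ if $X=1$, and let $T$ be uniform on $(1/2,1)$ otherwise. Let $C=2$ if $X$ is observed, and let $C$ be uniform on $(0,1/2)$ otherwise. The right censored data are a known randomization of the missing data, and $E[Y\mid W]=3/4+E[X\mid W]/4$.

Uniformly in $t$, the two hazards are smooth functions of $P(X=1\mid W)$ and of the probability of observation, respectively, when these are near $1/2$. Centering the constructions below at $1/2$ therefore gives laws in the model of section 3.2 for large $L$. It remains to treat sections 3.1 and 3.3.

In section 3.1, $y$ is not constant, so there is a vector $u_*$ with sum zero and $y(u_*)=1$. Let $\theta_0=y(F_0)$. In section 3.3, let $\bar F_0(t)=3/4-t/2$ for $0\le t<1$, and let $\theta_0=1/2$.

*Part a).* For small real $\xi$, consider the conditional law $(F_0+\xi u_*,G_0)$ in section 3.1, and the law with survival function $\bar F_0+\xi$ on $[0,1)$ and $g=1$ in section 3.3. Each has mean $\theta_0+\xi$.

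If $s\ge\alpha$, take $f=1$ and $\xi(w)=ch^s\sigma(z)$. If $p<d$, take $\xi(w)=c(w_d-1/2)$ and $f(w)=1+ch^s\sigma(z)(w_d-1/2)$. In both cases $Z$ is uniform and $m=\theta_0+r\sigma$ with $r\asymp h^s$. Changing one sign gives divergence $O(nh^{2s+p})$. Choose $h=n^{-1/(2s+p)}$.

*Part b), finite coarsening.* By (23) and the exclusion of the trivial case, there is $(u,v)\in\mathcal V$ such that

$$\kappa_0\equiv-\sum_SA_{\rm DR}(S\mid F_0,G_0)u(S)v(S)\ne0.$$

For small real $a,b$, define

$$(F_{a,b},G_{a,b})=\pi^{-1}(F_0G_0+a\,uG_0+b\,F_0v).\tag{31}$$

This equals $(F_0+au,G_0)$ when $b=0$, and $(F_0,G_0+bv)$ when $a=0$. Hence $F_{a,b}-F_0$ is $a$ times a smooth function equal to $u$ at the origin. Similarly, $G_{a,b}-G_0$ is $b$ times a smooth function equal to $v$ at the origin.

The mean of $A_{\rm DR}(S\mid F_0,G_0)$ under (31) is affine in $(a,b)$. By (23) on the two axes, it equals $\theta_0+ay(u)$. Applying (23) at a general point gives

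$$y(F_{a,b})=\theta_0+ay(u)+ab\,\kappa(a,b),\tag{32}$$

with $\kappa$ smooth and $\kappa(0,0)=\kappa_0$. Define

$$\kappa_\pm(a,b)=\frac1k\sum_j\frac{\kappa(a/\lambda_j^\pm,\,b/\lambda_j^\pm)}{\lambda_j^\pm},\qquad\kappa_*=\kappa_+-\kappa_-.$$

By (29), $\kappa_*(0,0)\ne0$. The implicit function theorem gives a smooth $\Phi$ near the origin with

$$\Phi(a',b)\,\kappa_*(\Phi(a',b),b)=a'\kappa_*(0,0),\qquad\Phi(0,b)=0.$$

Write $w=(x,t)$ with $t=w_d$. Use the tiles with $q=d-1$ and $\tau\asymp\delta\asymp n^{-(1+\eta)/d}$. Define the functions $b=c\delta^\beta\varphi$ and $a=\Phi(c\delta^\alpha\varphi,b)$. They vanish near all cuts, and their derivatives of order $i$ are $O(c\delta^{\beta-i})$ and $O(c\delta^{\alpha-i})$ respectively. Moreover,

$$ab\,\kappa_*(a,b)=c^2\kappa_*(0,0)\,\delta^{\alpha+\beta}\varphi^2.\tag{33}$$

On a tile assigned the number $\lambda$, set $f=\lambda$ and $(F_w,G_w)=(F_{a/\lambda,b/\lambda},G_{a/\lambda,b/\lambda})$. The density of $(W,S)$ there is $\lambda F_0G_0+a\,uG_0+b\,F_0v$, which is affine in $\lambda$.

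For $t>1/2$, under both hypotheses, set $f=1$, $G_w=G_0$ and $F_w=F_0-\xi(x)\chi_0(t)u_*$. Here $\chi_0$ is a smooth function supported in $(1/2,1)$ with integral one, and

$$\xi(x)=\int_0^{1/2}\{a\,y(u)+ab\,\kappa_-(a,b)\}\,dt.$$

The functions $F_w$ and $G_w$ are smooth across the cuts. The derivatives of order $i$ of $F_w-F_0$ and $G_w-G_0$ are $O(c\delta^{\alpha-i})$ and $O(c\delta^{\beta-i})$. All these laws therefore belong to the model.

The variable $x$ is uniform, since each list averages to one. Within a strip, $a$ and $b$ are $\tau$-periodic in $t$. Thus (32) gives, for every choice of permutations,

$$E[Y\mid x]=\theta_0+\int_0^{1/2}\{a\,y(u)+ab\,\kappa_\pm(a,b)\}\,dt-\xi(x).$$

Under the minus hypothesis this is $\theta_0$. By (28) and (33), under the plus hypothesis it is $\theta_0+c^2\kappa_*(0,0)\nu\delta^{\alpha+\beta}$. Since $Z$ is part of $x$, the function $m$ equals the same constants. Now (30) gives $\mathcal R_n\gtrsim n^{-2(1+\eta)\rho}$, and $\eta$ is arbitrary.

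*Part b), current status with $\beta=0$.* Use the tiles with $x=w$, $q=d$, $\tau\asymp\delta^\alpha$ and $\delta^{d+\alpha}\asymp n^{-1-\eta}$. Take $f=1$. Let $g$ equal the assigned number on each tile, and let $g=1$ for $t>1/2$. This is a conditional density.

Put $\bar F=\bar F_0+c\delta^\alpha\varphi^2/g$. The perturbation is smooth, with time derivative $O(c)$ and Hölder norm $O(c)$ in $w$. Hence $\bar F$ is a survival function in the model. Both $g\bar F$ and $g(1-\bar F)$ are affine in the assigned number. Finally,

$$\theta(w)=\frac12+c\delta^\alpha\nu\,\frac1k\sum_j\frac1{\lambda_j^\pm}\quad\text{for every }w.$$

Apply (29) and (30).

*Part c).* Use the tiles with $x=w$, $q=d$ and $\tau\asymp\delta^\alpha$. Set

$$a=c\delta^\alpha,\qquad b=c\delta^\beta,\qquad r=\delta^{\alpha+\beta}\asymp n^{-2/(2+p/s+1/\rho)},\qquad h=2r^{1/s}.$$

Since $s\ge\alpha+\beta$, we have $h\ge2\delta$. Each tile therefore meets the support of at most one bump $\phi_l$. Tiles have volume at most $\delta^d\tau\asymp r^{1/\rho}$, which is $O(1/n)$ because $\rho<s/(2s+p)$.

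Give each tile an independent uniform sign $\varsigma$. Let $\xi=\varsigma\varphi$ on that tile, and $\xi=0$ off the tiles. Take

$$f=1,\qquad g=1+b\xi,\qquad\bar F=\bar F_0+\sigma(z)(a\xi-ab\xi^2).\tag{34}$$

Then $g$ integrates to one in $t$. The perturbation of $\bar F_0$ has time derivative $O(c)$, so $\bar F$ is a survival function. The Hölder conditions hold because $h\ge\delta$. By (28), $m=1/2-c^2\nu r\sigma\in\mathcal H^s$, whatever the tile signs.

Let $p_0$ be the density of $O$ when $a=b=0$. Since $g\bar F=\bar F_0(1+b\xi)+\sigma a\xi(1-b^2\xi^2)$, the density of $O$ on a tile is

$$p_0\{1+\varsigma(u+v)\},\qquad u=b\varphi,\qquad v=(1-2\Delta)\,\sigma a\varphi(1-b^2\varphi^2)/p_0.$$

Under $p_0$ conditioned on the tile, $u$, $v$ and $uv$ all have mean zero. In particular, the tile probabilities do not depend on any of the signs. Given which observations fall in which tiles, different tiles are independent under the mixture.

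Changing one $\sigma_l$ replaces $v$ by $-v$ on $O(h^pr^{-1/\rho})$ tiles and leaves the others alone. On an affected tile holding $j$ observations, the two mixture densities, relative to the conditioned $p_0$, are

$$\ell_\pm=\frac12\prod_{i\le j}\{1+(u_i\pm v_i)\}+\frac12\prod_{i\le j}\{1-(u_i\pm v_i)\}=\sum_{|I|\text{ even}}\ \prod_{i\in I}(u_i\pm v_i).$$

Let $U=Eu^2\lesssim b^2$ and $V=Ev^2\lesssim a^2$. For small $c$ we have $U+V\le1$ and $\ell_\pm\ge2^{-j}$. Terms with different index sets $I$ are orthogonal, so

$$E(\ell_+-\ell_-)^2=2\sum_{i\text{ even}}\binom ji\{(U+V)^i-(U-V)^i\}\le4UV\sum_{i\ge2}i\binom ji\le UVj(j-1)2^j.$$

The chi-square divergence, and hence the Kullback–Leibler divergence, is at most $UVj(j-1)4^j$. If the tile has probability $\varpi$, then $j$ is binomial and

$$E[j(j-1)4^j]=16n(n-1)\varpi^2(1+3\varpi)^{n-2}\lesssim n^2r^{2/\rho}.$$

Summing over the affected tiles bounds the total divergence by a constant times

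$$h^pr^{-1/\rho}\cdot r^2\cdot n^2r^{2/\rho}\asymp n^2r^{2+p/s+1/\rho}\asymp1.$$

Assouad's lemma gives $\mathcal R_n\gtrsim r^2$, which is (18). Since $1/\rho>2+p/s$, this is polynomially larger than $n^{-2s/(2s+p)}$. □

**Proof of Corollary 5.4:** Part a) combines Theorem 5.2 with parts a) and b) of Theorem 5.3.

For part b), condition (20) is equivalent to $\rho>s/(2s+d)$. When it holds, Theorems 5.2 and 5.3 a) give the rate. The reversed inequality implies $s>\alpha+\beta$, so Theorem 5.3 c) applies. Condition (20) holds for all $s$ when $\alpha+2\beta\ge d$, and is reversed for large $s$ otherwise.

For part c), imputation at rate $O(n^{-\rho'})$ with $\rho'>\rho$ would give (17) with this $\rho'$, for all $s$ and $p$. In sections 3.1 and 3.2, take $p=d-1$ and $s$ with $s/(2s+p)>\rho$. This contradicts Theorem 5.3 b).

In section 3.3, take $p=d$ and let $s_0$ solve $s_0/(2s_0+d)=\rho$, so that $s_0>\alpha+\beta$. For $s>s_0$, the exponent $2/(2+d/s+1/\rho)$ is less than $s/(2s+d)$, and it tends to $\rho$ as $s$ decreases to $s_0$. For $s$ close enough to $s_0$ it is also less than $\rho'$, and (17) contradicts (18). □

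## References

Aronow, P.M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Fisher, A. and Fisher, V. (2023). Three-way cross-fitting and pseudo-outcome regression for estimation of conditional effects and other linear functionals. arXiv:2306.07230.

Forster, J. and Warmuth, M.K. (2002). Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*. 64:76-102.

Foster, D.J. and Syrgkanis, V. (2023). Orthogonal statistical learning. *Annals of Statistics*. 51:879-908.

Gill, R.D., van der Laan, M.J., and Robins, J.M. (1997). Coarsening at random: characterizations, conjectures and counter-examples. *Proceedings of the First Seattle Symposium in Biostatistics*. Springer, 255-294.

Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer, New York.

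Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Kennedy, E.H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electronic Journal of Statistics*. 17:3008-3049.

Kennedy, E.H., Balakrishnan, S., Robins, J.M., and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics*. 52:793-816.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Liu, L., Mukherjee, R., Newey, W.K., and Robins, J.M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Park (2026). Work on the expected conditional covariance under rough design, as cited in arXiv:2612.45279.

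Robins, J.M., Li, L., Tchetgen, E., and van der Vaart, A.W. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Robins, J.M., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A.W. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*. 3:1305-1321.

Rubin, D. and van der Laan, M.J. (2005). A general imputation methodology for nonparametric regression with censored data. U.C. Berkeley Division of Biostatistics Working Paper 194.

Sandqvist, O.L. (2024). A doubly robust learner for regression and inference with right-censored outcomes. arXiv:2411.04909.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Yang, Y., Kuchibhotla, A.K., and Tchetgen Tchetgen, E. (2023). Forster-Warmuth counterfactual regression: a unified learning approach. arXiv:2307.16798.
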